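# How Much Dependence Does Variational Inference Need for Community Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference keeps some dependence among the latent variables, in the hope of avoiding the bad local optima of mean field. For the two-class stochastic blockmodel, Yin, Wang and Sarkar showed that an algorithm built on randomly linked pairs of nodes recovers the communities from a random start. We replace pairs by blocks of $k$ nodes and ask how large $k$ must be for the dependence itself to help. With $n$ nodes and edge density $\rho$, there are two sharp thresholds. The first concerns batch updates from a random start. In the density regime of the pairwise result, we compute their exact limiting success probability. It equals that of mean field for all $k=o(\sqrt{n/\rho})$, rises along an explicit curve, and is one beyond an explicit multiple of $\sqrt{n/\rho}$. The second threshold concerns the objective. Its uninformative local maximum survives until the blocks contain an explicit fraction of all nodes, after which every local maximum is at the truth. In particular, the gain of the pairwise algorithm comes from its update schedule. No sample splitting is used.

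## 1 Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a tractable family. Mean-field VI (MFVI) uses product distributions, and its ELBO often has poor local maxima. A classical response is to group the variables into blocks and allow arbitrary dependence inside each block [1, 2]. This interpolates between mean field and exact inference, but little is known about where along the way the optimization problem improves.

The stochastic blockmodel (SBM) is a good test case. Batch coordinate ascent for MFVI is accurate from an informative initialization [3], and this has been extended to bounded degrees with thresholding [4] and to general blockmodels with a spectral start [5]. Without such a start, it can be trapped at the labeling that puts all nodes in one class [6]. For a uniformly random start and $\rho\sqrt n/\log n\to\infty$, Sarkar, Wang and Mukherjee [7] bounded its success probability from below by a constant less than one.

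Yin, Wang and Sarkar [8] introduced Variational Inference with Pairwise Structure (VIPS), which links the nodes in random pairs and updates the three logits of each pair in turn. Using sample splitting, they showed that it succeeds with probability tending to one when $\rho\sqrt n=\Omega(\log n)$, and attributed the improvement to the added dependence. Small groups can indeed matter: in mixed membership models, grouping the two labels of an edge improves the accuracy of the approximation [9]. However, VIPS differs from MFVI in both the variational family and the update schedule.

In this paper we hold the schedule fixed and vary only the block size $k$. We obtain the success probability as a function of $k$, with a phase transition at $k\asymp\sqrt{n/\rho}$ (Theorem 1). Pairs change nothing, even if they are chosen after seeing the graph (Proposition 1). The bad local maximum disappears only at a second threshold, linear in $n$ (Theorem 2).

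Our analysis follows a known outline, in which one step amplifies the initial bias and a contraction argument finishes [7, 8, 10]. The new difficulty is that the first step is no longer coordinatewise. Each block is an Ising model on a random graph in a random field, and we need its response to a vanishing bias. The transition corresponds to that of the zero-temperature Curie–Weiss model in a Gaussian field [11]. We compute the response by a rigorous version of the cavity method [12].

Section 2 defines the model and the algorithm. Section 3 states the results, Section 4 evaluates the formulas, and Section 5 discusses their scope. The Appendix contains the full proofs.

## 2 Preliminaries and Proposed Work

### 2.1 Preliminaries

The true labels $v\in\{\pm1\}^n$ split the nodes into communities $G_+$ and $G_-$ of equal size. The adjacency matrix $A$ is symmetric with zero diagonal. Edges are independent, with probability $P_{ij}=p$ inside communities and $P_{ij}=q$ across them. Throughout,
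$$p=(1+b)\rho,\qquad q=(1-b)\rho,\qquad \rho\to0,\qquad d:=n\rho,\qquad d/\log n\to\infty,$$
with $b\in(0,1)$ fixed. As in [7, 8], let
$$t=\frac12\log\frac{p(1-q)}{q(1-p)},\qquad \lambda=\frac1{2t}\log\frac{1-q}{1-p}.$$
Then $t\to\operatorname{artanh}b$, and
$$a_n:=1-\lambda/\rho\;\longrightarrow\;a:=1-\frac{b}{\operatorname{artanh}b}\in(0,b).$$
Put $W=A-\mathbb EA$ and $M=A-\lambda(\mathbf 1\mathbf 1^T-I)$, so that
$$M=\rho\,(a_n\mathbf 1\mathbf 1^T+b\,vv^T)-(a_n+b)\rho I+W. \tag{1}$$
For a vector $x$ indexed by a set of nodes, $m(x)$ and $r(x)$ denote the averages of $x_i$ and of $v_ix_i$ over that set. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. "With high probability" means with probability tending to one.

### 2.2 Variational inference with block structure

Partition the nodes into blocks $B$. Let $k$ be the largest block size, and let $k^*=\max_{B,\pm}|B\cap G_\pm|$. A *random equipartition* is a uniformly random partition into $n/k$ blocks of size $k$, independent of everything else.

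The variational family consists of all $Q=\prod_BQ_B$, where $Q_B$ is any distribution on $\{\pm1\}^B$. Under the uniform prior the ELBO is, up to a constant,
$$\mathcal L(Q)=\tfrac t2\,\mathbb E_Q[\sigma^TM\sigma]+\operatorname{Ent}(Q), \tag{2}$$
where Ent is Shannon entropy. Write $x=\mathbb E_Q\sigma$ for the mean vector. With the other blocks fixed, the optimal $Q_B$ is
$$Q_B(\sigma)\propto e^{tH_B(\sigma;x)},\qquad H_B(\sigma;x)=\tfrac12\sigma^TM_{BB}\sigma+\sigma^TM_{BB^c}x_{B^c}. \tag{3}$$
Let $T(x)\in[-1,1]^n$ collect the means of these distributions.

> **Algorithm 1 (batch VI with block structure).** Given $A$, $p$, $q$, a partition and $x^{(0)}\in[-1,1]^n$, set $x^{(s+1)}=T(x^{(s)})$ for $s=0,1,\dots$

We say that a run is *absorbed at* $z\in\{\pm v,\pm\mathbf 1\}$ if
$$\|x^{(s)}-z\|_1\le n(C/d)^{s-2}+ne^{-cd}\quad\text{for all }s\ge2,$$
where $C,c>0$ depend only on $b$. In that case $\operatorname{sign}x^{(s)}=z$ after $O(\log n/\log d)$ steps. Absorption at $\pm v$ is exact recovery, and absorption at $\pm\mathbf 1$ is complete failure.

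**Remark 1.** For $k=1$, Algorithm 1 is batch MFVI. For $k=2$ it has the family, the ELBO and the three logit equations of VIPS, but it applies the equations simultaneously (Appendix A). VIPS starts the logits at zero and applies the equations one at a time.

## 3 Main results

We first study random initialization and then the local maxima of the ELBO. The relevant scale for the block size is
$$K=\sqrt{\frac{\pi n}{2\rho}}.$$

**Theorem 1 (Success probability).** *Run Algorithm 1 with a random equipartition and with $x^{(0)}$ uniform on $\{\pm1\}^n$. Suppose $k=o(n)$ and $k/K\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<1/b$ and $n\rho^2/\log n\to\infty$, the probability of absorption at $\pm v$ tends to*
$$\Pi(\kappa)=\frac2\pi\arctan\left(\frac{b^2}{a^2}\cdot\frac{1-a\kappa}{1-b\kappa}\right),$$
*and the probability of absorption at $\pm\mathbf 1$ tends to $1-\Pi(\kappa)>0$.*

*(ii) If $\kappa>1/b$, the probability of absorption at $\pm v$ tends to one.*

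**Remark 2.** The density condition in (i) is weaker than those of [7, 8], and (ii) needs only $d/\log n\to\infty$. As its slack parameters vanish, the lower bound of [7, Theorem 7] for MFVI tends to $\Pi(0)$. Theorem 1 shows that this value is exact and that no block size $k=o(K)$ improves it.

*Proof sketch.* The pair $\sqrt n\,(m(x^{(0)}),r(x^{(0)}))$ converges to independent standard normals $(X,Y)$. Node $i$ receives from outside its block a field of mean about $\rho\sqrt n(aX+bYv_i)$ and standard deviation about $\sqrt d$. Its own block exerts a field of order at most $k\rho$, which is comparable to $\sqrt d$ when $k\asymp K$. For $\kappa<1/b$ we prove that
$$\big(m(x^{(1)}),r(x^{(1)})\big)=\sqrt{\frac{2\rho}{\pi}}\left(\frac{aX}{1-a\kappa},\ \frac{bY}{1-b\kappa}\right)+o_P(\sqrt\rho). \tag{4}$$
The run then succeeds if $b|r(x^{(1)})|$ exceeds $a|m(x^{(1)})|$, and fails otherwise. For $\kappa>1/b$, a typical block acquires a constant overlap with $\pm v$ in one step, and the sign is that of $Y$. The details are in Appendix B. ∎

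The first two inner updates of VIPS give the two nodes of each pair exactly opposite means, an identity used in the proofs of [8]. This removes the component along $\mathbf 1$. Part (ii) below shows that such balancing is enough for plain mean field.

**Corollary 1 (Other initializations).**

*(i) Let $x^{(0)}$ have i.i.d. entries from a fixed law on $[-1,1]$ with nonzero mean. If $k=o(n)$, then with high probability the run is absorbed at $\pm\mathbf 1$.*

*(ii) Pair the nodes at random. Initialize the pairs independently as $(1,-1)$ or $(-1,1)$ with equal probability. If $n\rho^2/\log n\to\infty$, then with high probability MFVI is absorbed at $\pm v$.*

Random pairs are rarely edges, so one might hope to gain by choosing the blocks from the graph, as in [2]. For small blocks this does not help either.

**Proposition 1 (Data-dependent blocks).** *Let $n\rho^2/\log n\to\infty$, let $k=o(\rho\sqrt n)$, and let $x^{(0)}$ be uniform on $\{\pm1\}^n$. With high probability, for every partition into blocks of size at most $k$, Algorithm 1 is absorbed at the same point as MFVI started from $x^{(0)}$.*

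Above the first threshold a uniformly random start avoids the trap, but the trap still exists. Define
$$L_*=\frac{a+b}{2a}.$$

**Theorem 2 (Local maxima).**

*(i) Fix $\delta>0$. With high probability, for every partition with $k^*\le\big(\frac a{a+b}-\delta\big)n$, the ELBO has a local maximum with $\|x-\mathbf 1\|_1\le ne^{-cd}$. This covers random equipartitions into more than $L_*$ blocks.*

*(ii) Take a random equipartition into $L$ blocks, where $2\le L<L_*$. With high probability, every local maximum of the ELBO satisfies $\min_\pm\|x\pm v\|_1\le ne^{-cd}$.*

*Here $c>0$ depends only on $b$ and $\delta$.*

## 4 Numerical values

The table evaluates the limiting formulas. It does not report simulations.

| $p/q$ | Failure probability, $k=o(K)$ | Failure probability, $k\sim K/(2b)$ | $L_*$ |
|---|---|---|---|
| 2 | 0.008 | 0.004 | 4.86 |
| 4 | 0.032 | 0.018 | 2.73 |
| 9 | 0.073 | 0.044 | 1.97 |
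| 20 | 0.120 | 0.078 | 1.64 |

With $\tau=\frac12\log(p/q)$ we have $a/b=\coth\tau-1/\tau$, which increases with $p/q$. Hence for every $p/q\ge9$ the bad local maximum survives even when the nodes are split into just two random halves, each modeled exactly.

## 5 Discussion and Generalizations

Under batch updates, random blocks need order $\sqrt{n/\rho}$ nodes to affect the success probability, and order $n$ nodes to remove the uninformative local maximum. A direct block update sums over $2^k$ labelings, so these are chiefly limits on what tractable dependence can achieve. Balancing the initialization gives the same success probability as the first threshold at no cost, in the density range of Corollary 1(ii).

The proofs use only that $t$ is bounded away from $0$ and $\infty$ and that $1-\lambda/\rho\to a\in(0,b)$. They therefore also cover fixed misspecified parameters with these properties.

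We have not treated the boundary cases $\kappa=1/b$ and $L=L_*$. Theorem 1(i) is also open for $d\ll\sqrt n$, where several amplifying steps are needed and we expect a different formula. The methods of Goel and Sah [13] for majority dynamics may be useful there.

## Appendix A. Derivation of the Updates

Up to a constant, the pair $i<j$ contributes $t(A_{ij}-\lambda)\sigma_i\sigma_j$ to the log-likelihood of a labeling $\sigma$. This gives (2). As a function of $Q_B$ alone, $\mathcal L$ equals $t\,\mathbb E_{Q_B}H_B(\sigma;x)+\operatorname{Ent}(Q_B)$ plus a constant. This is strictly concave, with maximizer (3). In particular, every local maximum satisfies (3), and its mean vector satisfies $x=T(x)$.

For $B=\{i,j\}$ and $h=M_{BB^c}x_{B^c}$, the logits of $(+,-)$, $(-,+)$ and $(+,+)$ relative to $(-,-)$ are
$$2t(h_i-M_{ij}),\qquad 2t(h_j-M_{ij}),\qquad 2t(h_i+h_j).$$
These are $\theta^{10},\theta^{01},\theta^{11}$ of [8], with $x=2u-\mathbf 1$.

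## Appendix B. Proofs of Main Results

Throughout, $n$ is large, and the constants $c,C$ may change from line to line.

### B.1 The later iterations

We use [14, Theorem 5.2]: if edges are independent and $d'\ge\max(n\max_{ij}P_{ij},\log n)$, then $\|A-\mathbb EA\|\le C\sqrt{d'}$ with probability at least $1-1/n$. Together with Bernstein's inequality, this shows that
$$\mathcal E=\Big\{\|W\|\le C\sqrt d,\quad\|W\mathbf 1\|_\infty+\|Wv\|_\infty\le C\sqrt{d\log n}\Big\}$$
holds with high probability. Lemmas 1–3 are deterministic on $\mathcal E$. The partition and the vector $x$ in them may depend on $A$.

Given $z\in\{\pm1\}^n$ and $\sigma\in\{\pm1\}^B$, let $S=\{i\in B:\sigma_i\ne z_i\}$ and $\Delta=(z_B-\sigma)/2$. Then
$$H_B(\sigma;x)-H_B(z_B;x)=-2\Delta^T(M_{BB}z_B+M_{BB^c}x_{B^c})+2\Delta^TM_{BB}\Delta. \tag{5}$$

**Lemma 1.** *Let $\Gamma\ge4/t$ and $w\in\mathbb R^n$. Suppose (5) is at most $-2\sum_{i\in S}(\Gamma-|w_i|)$ for all $B$ and $\sigma$. Then*
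$$\|T(x)-z\|_1\le4\|w\|_2^2/\Gamma^2+ne^{-t\Gamma/2}.$$

*Proof.* Since $2|w_i|\le\Gamma+w_i^2/\Gamma$, we have $Q_B(\sigma)\le\exp(t\|w_B\|_2^2/\Gamma-t\Gamma|S|)$. By Jensen's inequality,
$$\tfrac{t\Gamma}2\,\mathbb E_{Q_B}|S|\le\log\mathbb E_{Q_B}e^{t\Gamma|S|/2}\le t\|w_B\|_2^2/\Gamma+|B|e^{-t\Gamma/2}.$$
Now use $\|T(x)-z\|_1=2\sum_B\mathbb E_{Q_B}|S|$. ∎

**Lemma 2 (Contraction).** *Suppose that $z=\pm v$ and $k^*\le n/3$, or that $z=\pm\mathbf 1$ and $k^*\le(\frac a{a+b}-\delta)n$. There is $\delta_0>0$ such that, on $\mathcal E$, the bound $\|x-z\|_1\le\delta_0n$ implies*
$$\|T(x)-z\|_1\le(C/d)\|x-z\|_1+ne^{-cd}.$$

*Proof.* Let $s_\pm=|S\cap G_\pm|$. If $z=\pm\mathbf 1$, then $z_i(Mz)_i=(a+o(1))d$ uniformly in $i$, and
$$a_n(\mathbf 1^T\Delta)^2+b(v_B^T\Delta)^2\le|S|\big(a_n(s_++s_-)+b|s_+-s_-|\big)\le(a_n+b)k^*|S|.$$
If $z=\pm v$, then $z_i(Mz)_i=(b+o(1))d$, and the same quadratic form is at most $2bk^*|S|$. In both cases (1) gives a constant $c_1>0$ with
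$$\Delta^T(Mz)_B-\Delta^TM_{BB}\Delta\ge c_1d|S|. \tag{6}$$

Let $e_j=|x_j-z_j|$. Since $|M_{ij}|\le W_{ij}+3\rho$, coordinate $i$ of $M_{BB^c}(x-z)_{B^c}$ is at most $|(We)_i|+3\rho\|e\|_1$ in absolute value. Take $\delta_0=c_1/6$. Then Lemma 1 applies with $\Gamma=c_1d/2$ and $w=We$, and $\|w\|_2^2\le Cd\|e\|_1$. ∎

**Lemma 3 (Absorption).** *Let $\mu=\big|\,b|r(x)|-a_n|m(x)|\,\big|$, and suppose $\mu/(d^{-1/2}+k/n)\to\infty$. Put $z=\operatorname{sign}(r(x))\,v$ if $b|r(x)|>a_n|m(x)|$, and $z=\operatorname{sign}(m(x))\,\mathbf 1$ otherwise. On $\mathcal E$, a run with $x^{(0)}=x$ or $x^{(1)}=x$ is absorbed at $z$.*

*Proof.* Let $W^{\rm bl}$ be the block-diagonal part of $W$, so that $\|W^{\rm bl}\|\le\|W\|$. Put $w=Wx+W^{\rm bl}(z-x)$, which satisfies $\|w\|_2^2\le Cnd$. The vector in parentheses in (5) equals $(Mx)_B+M_{BB}(z-x)_B$. Its coordinate $i$ is
$$d\big(a_nm(x)+b\,r(x)v_i\big)+w_i+O(k\rho).$$
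The first term has sign $z_i$ and modulus at least $d\mu$. Also $\Delta^TM_{BB}\Delta\le C(k\rho+\sqrt d)|S|$, and $k\rho+\sqrt d=o(d\mu)$. Lemma 1 with $\Gamma=d\mu/2$ gives $\|T(x)-z\|_1=o(n)$. The hypothesis forces $k=o(n)$, so Lemma 2 can now be iterated. ∎

### B.2 The first iteration

Call a deterministic sequence of equipartitions and vectors $\xi\in\{\pm1\}^n$ *regular with limit $(X,Y)$* if $k=o(n)$ and, uniformly over blocks,
$$\big||B\cap G_+|-k/2\big|\le\sqrt{k\log n},\qquad \frac1{\sqrt n}\sum_{j\notin B}(\xi_j,\,v_j\xi_j)\to(X,Y). \tag{7}$$
In this subsection we fix such a sequence. Constants may depend on $b,\kappa,X,Y$.

The external fields $h_i=\sum_{j\notin B}M_{ij}\xi_j$, $i\in B$, are independent of each other and of $M_{BB}$. They are identically distributed within each community. By (1) and the Berry–Esseen theorem,
$$\begin{gathered}\mathbb Eh_i=\rho\sqrt n\,(aX+bYv_i+o(1)),\qquad d_i:=\operatorname{Var}h_i=(1+o(1))d,\\ \sup_y\Big|\mathbb P(h_i\le y)-\Phi\Big(\frac{y-\mathbb Eh_i}{\sqrt{d_i}}\Big)\Big|\le\frac C{\sqrt d}.\end{gathered} \tag{8}$$

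For $u\in[0,1]$, let $A_{ij}(u)$ denote independent Bernoulli$(uP_{ij})$ variables, independent of everything else. The next lemma uses them to switch on the influence of a set of nodes gradually.

**Lemma 4 (Interpolation).** *Let $V$ and $R$ be disjoint sets of nodes, and let*
$$F(h)=t^{-1}\log\sum_{\sigma\in\{\pm1\}^V}\omega(\sigma)e^{t\,h\cdot\sigma}$$
*for fixed weights $\omega\ge0$, not all zero. Let $(h_i)_{i\in V}$ be independent and bounded, with $\sup_y\mathbb P(|h_i-y|\le1)\le C/\sqrt d$. For signs $\tau_j$, put $g_i(u)=\sum_{j\in R}\tau_j(A_{ij}(u)-u\lambda)$. Then*
$$\mathbb EF(h+g(1))-\mathbb EF(h)=\int_0^1\sum_{i\in V}\mathbb E[g_i(1)]\;\mathbb E[\partial_iF(h+g(u))]\,du+O\big(|V||R|\rho/\sqrt d\big).$$

*Proof.* Differentiating the Bernoulli probabilities and the deterministic shift gives
$$\frac{d}{du}\mathbb EF(h+g(u))=\sum_{i,j}\Big(P_{ij}\,\mathbb E\big[F|_{A_{ij}(u)=1}-F|_{A_{ij}(u)=0}\big]-\lambda\tau_j\,\mathbb E\,\partial_iF\Big).$$
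The difference in brackets is $\tau_j$ times an average of values of $\partial_iF$, taken at $h+g(u)$ with coordinate $i$ shifted by at most one. The shift does not depend on $h_i$. The function $\partial_iF$ is nondecreasing in $h_i$ and takes values in $[-1,1]$. By the assumption on $h_i$, such a shift changes its expectation by $O(d^{-1/2})$. So the $(i,j)$ term equals $\tau_j(P_{ij}-\lambda)\mathbb E\,\partial_iF+O(\rho/\sqrt d)$. ∎

#### Below the threshold

For Lemmas 5 and 6, assume $\kappa<1/b$ and $n\rho^2/\log n\to\infty$. Put $\epsilon=\sqrt\rho$ and $\eta=\epsilon+d^{-1/4}\sqrt{\log n}$. Then
$$k\rho\le C\sqrt d,\qquad d\ge\sqrt n,\qquad d^{-1/2}+\eta^3=o(\epsilon),\qquad \eta^2/\sqrt d=o(\epsilon^2). \tag{9}$$

We need a class of Gibbs measures that is closed under deleting a node. A *system of depth $\ell$* has a node set $V$, obtained by deleting $\ell$ nodes from a block $B$, and fields
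$$h_i=\sum_{j\notin B}M_{ij}\xi_j+\sum_{j\in B\setminus V}\tau_j\big(A_{ij}(u_j)-u_j\lambda\big),\qquad i\in V,$$
for some fixed $\tau_j\in\{\pm1\}$ and $u_j\in[0,1]$. Its Gibbs measure is proportional to $e^{tH}$, where $H(\sigma)=\frac12\sigma^TM_{VV}\sigma+h\cdot\sigma$. We write $\langle\cdot\rangle$ for Gibbs averages. Depth zero is the update (3) at $x=\xi$.

We use only depths $\ell\le\ell_0:=\lceil\log^2n\rceil$. Uniformly over these systems, the fields satisfy (8) and the independence and equidistribution properties stated before it. Moreover $|V\cap G_\pm|/K\to\kappa/2$, since $K\ge\sqrt n$.

Let $\sigma_i^*=\operatorname{sign}h_i$, with $\operatorname{sign}0=1$. In Lemmas 5 and 6, $S=\{i:\sigma_i\ne\sigma^*_i\}$.

**Lemma 5 (Few labels disagree with their fields).** *Each system has a random variable $N\ge0$, determined by $(h,M_{VV})$, such that $\|N\|_{L^3}\le C(\sqrt k+k\eta)$ and, for any fixed $C'$,*
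$$\langle|S|\rangle\le N+1,\qquad\langle e^{C'\rho|S|}\rangle\le2e^{C'\rho N}.$$

*Proof.* Split $V$ into four classes according to $(v_i,\sigma_i^*)$. Let $s_1,\dots,s_4$ be the sizes of their intersections with $S$. Put $\nu=k^*/\sqrt{2\pi\min_id_i}$. Then $\nu\le Ck/\sqrt d$ and
$$4b\rho\nu\to b\kappa<1.$$

By (8) and the Dvoretzky–Kiefer–Wolfowitz inequality, there is $\Lambda\ge0$ with $\|\Lambda\|_{L^3}\le C(\sqrt k+k/\sqrt d)$ such that, for every $y\ge0$, each class contains at most $\nu y+\Lambda$ nodes with $|h_i|\le y$. Thus the $l$-th smallest $|h_i|$ in a class is at least $(l-\Lambda)/\nu$, and
$$\sum_{i\in S}|h_i|\ge\frac1{2\nu}\sum_{\alpha=1}^4s_\alpha^2-\frac\Lambda\nu|S|.$$

Let $\Delta=(\sigma^*-\sigma)/2$. Its sum over either community is a difference of two of the $s_\alpha$. Since $a_n\le b$, (1) gives
$$\Delta^TM_{VV}\Delta\le2b\rho\sum_\alpha s_\alpha^2+\|W_{VV}\|\,|S|.$$
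Using $\sum_\alpha s_\alpha^2\ge|S|^2/4$, we obtain
$$H(\sigma)-H(\sigma^*)\le-\frac{1-4b\rho\nu}{4\nu}|S|^2+2|S|\Big(\frac\Lambda\nu+\|W_{VV}\|+\|M_{VV}\sigma^*\|_\infty\Big).$$
For a large constant $C_1$, define
$$N=C_1\Big(\Lambda+\nu\big(\|W_{VV}\|+\|M_{VV}\sigma^*\|_\infty+\log n\big)\Big).$$
Every $\sigma$ with $|S|>N$ then has Gibbs probability at most $n^{-3|S|}$. There are at most $n^s$ sets of size $s$, so both Gibbs bounds follow.

It remains to bound $N$. The matrix Bernstein inequality [15] gives
$$\mathbb P(\|W_{VV}\|>y)\le2k\exp\big(-y^2/(4k\rho+y)\big).$$
Hence $\|W_{VV}\|$ has $L^3$ norm at most $Cd^{1/4}\sqrt{\log n}$. Each coordinate of $M_{VV}\sigma^*$ is a sum of at most $k$ independent terms bounded by one. These terms have second moments $O(\rho)$, and means $O(\rho\epsilon)$ because $\mathbb E\sigma_j^*=O(\epsilon)$ by (8). By Bernstein's inequality and a union bound, $\|M_{VV}\sigma^*\|_\infty$ has $L^3$ norm at most $C\eta\sqrt d$. ∎

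**Lemma 6 (Linear response).** *The vector $x^{(1)}=T(\xi)$ satisfies (4).*

*Proof.* Define
$$y_i=\sqrt{\frac2\pi}\;\epsilon\left(\frac{aX}{1-a\kappa}+\frac{bYv_i}{1-b\kappa}\right).$$
Let $D_\ell$ be the supremum of $|\mathbb E\langle\sigma_i\rangle-y_i|$ over all systems of depth $\ell$ and all their nodes, with $D_\ell=0$ if there are none. We first show that $D_0=o(\epsilon)$.

*Step 1: remove a node.* Fix a system of depth $\ell<\ell_0$ and a node $i\in V$. Put $V'=V\setminus\{i\}$, $h'=h_{V'}$ and $g=(M_{ij})_{j\in V'}$. The set $V'$ with fields $h'$ is a system of depth $\ell+1$, independent of $(g,h_i)$. Let $\langle\cdot\rangle'$, $\sigma^*$, $S$ and $N$ refer to this smaller system. Let $F$ be $t^{-1}$ times its log partition function, as a function of the fields. Summing over the labels in $V'$ gives the identity
$$\langle\sigma_i\rangle=\tanh\big(t(h_i+\zeta)\big),\qquad\zeta=\tfrac12\big(F(h'+g)-F(h'-g)\big).$$
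Here $\zeta$ is independent of $h_i$.

*Step 2: bound $\zeta$.* Put $U=t\,g\cdot(\sigma-\sigma^*)$. Since $|\log\langle e^{\pm U}\rangle'|\le\log\langle e^{|U|}\rangle'$, we have
$$e^{t|\zeta-g\cdot\sigma^*|}\le\Big\langle\exp\Big(2t\sum_{j\in S}|g_j|\Big)\Big\rangle'.$$
Now $\mathbb Ee^{2t|g_j|}\le e^{C\rho}$. By Lemma 5, the right side has expectation over $g$ at most $2e^{C\rho N}$. Therefore
$$\mathbb E_g|\zeta-g\cdot\sigma^*|^3\le C(1+\rho N)^3.$$
As in Lemma 5, $\|g\cdot\sigma^*\|_{L^3}\le C\eta\sqrt d$. Also $\|\rho N\|_{L^3}\le C\eta\sqrt d$ by (9). Hence $\|\zeta\|_{L^3}\le C\eta\sqrt d$.

*Step 3: linearize.* By (8), uniformly in $y$,
$$\mathbb E\tanh\big(t(h_i+y)\big)=2\Phi\big((\mathbb Eh_i+y)/\sqrt{d_i}\big)-1+O(d^{-1/2}).$$
Using $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le|y|^3$, Step 2 and (9), we get
$$\mathbb E\langle\sigma_i\rangle=\sqrt{\frac2{\pi d_i}}\;(\mathbb Eh_i+\mathbb E\zeta)+o(\epsilon).$$

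*Step 4: close the recursion.* Condition on $M_{V'V'}$ and apply Lemma 4 with $R=\{i\}$, once for each sign. This yields
$$\mathbb E\zeta=\sum_{j\in V'}\rho(a_n+bv_iv_j)\,\bar y_j+O(1),$$
where $\bar y_j$ is the average of $\mathbb E\,\partial_jF(h'\pm g(u))$ over the sign and over $u\in[0,1]$. Each of these terms is the expected Gibbs mean of $\sigma_j$ in a system of depth $\ell+1$. Thus $|\bar y_j-y_j|\le D_{\ell+1}$. Since $\rho\sqrt{2/(\pi d)}=1/K$,
$$\mathbb E\langle\sigma_i\rangle=\sqrt{\frac2\pi}\,\epsilon\,(aX+bYv_i)+\frac1K\sum_{j\in V'}\big(a+bv_iv_j+o(1)\big)\bar y_j+o(\epsilon).$$
If each $\bar y_j$ is replaced by $y_j$, the right side becomes $y_i+o(\epsilon)$. Moreover,
$$\frac1K\sum_{j\in V'}|a+bv_iv_j|\to\frac\kappa2\big((a+b)+(b-a)\big)=b\kappa.$$
Fix $\gamma\in(b\kappa,1)$. We have shown that $D_\ell\le\gamma D_{\ell+1}+o(\epsilon)$, uniformly in $\ell<\ell_0$. Since $D_{\ell_0}\le2$ and $\gamma^{\ell_0}=o(\epsilon)$, it follows that $D_0=o(\epsilon)$. This proves (4) in expectation.

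*Step 5: concentration.* For $w\in\{\mathbf 1,v\}$, let $U_B=\sum_{i\in B}w_ix_i^{(1)}$. By Lemma 5 at depth zero, $U_B$ is within $2(N+1)$ of a sum of $k$ independent signs. Hence $\operatorname{Var}U_B\le C(k+k^2\eta^2)$.

Each $U_B$ depends only on the edge variables that meet $B$. In the orthogonal expansion in products of centered edge variables, each nonconstant product therefore occurs in at most two of the $U_B$. Consequently,
$$\operatorname{Var}\Big(\frac1n\sum_BU_B\Big)\le\frac2{n^2}\sum_B\operatorname{Var}U_B\le\frac Cn+\frac{C\eta^2}{\sqrt d}=o(\epsilon^2).\qquad∎$$

#### Above the threshold

**Lemma 7 (Alignment).** *Suppose $\kappa>1/b$ and $Y\ne0$. There is $r^*\in(0,1]$ such that $m(T(\xi))\to0$ and $r(T(\xi))\to r^*\operatorname{sign}Y$ in probability.*

*Proof.* It suffices to prove the same statement for $T(\xi)_B$, along an arbitrary sequence of blocks. The convergence is then uniform over blocks in $L^1$, and we can average.

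Here $k\rho\to\infty$. By Bernstein's inequality and a union bound over $\sigma$, with high probability
$$\max_\sigma|\sigma^TW_{BB}\sigma|\le Ck\sqrt{k\rho}=o(k^2\rho).$$
Condition on such an $M_{BB}$.

*Step 1: isolate the bias.* Within each of $G_+\setminus B$ and $G_-\setminus B$, match as many nodes with $\xi_j=1$ as possible to nodes with $\xi_j=-1$. By (7), the set $R$ of unmatched nodes has size $O(\sqrt n)$. In distribution $h=h^0+g(1)$, where $h^0$ comes from the matched nodes and $g$ is as in Lemma 4 with $\tau=\xi_R$.

Each $h_i^0$ is a sum of independent differences of identically distributed edge variables. It is therefore symmetric, and it satisfies (8) with mean zero. Also $\mathbb Eg_i(u)^2=o(d)$, uniformly in $u$.

*Step 2: locate the Gibbs measure.* Let $\tilde h=h^0\pm g(u)$, for a fixed $u$ and sign. In each community, the empirical law of $\tilde h_i/\sqrt d$ converges in probability to $N(0,1)$. Second moments are bounded, so the convergence holds in the Wasserstein-1 distance.

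Among labelings of $B\cap G_+$ with average $y$, the sum $\sum\tilde h_i\sigma_i$ is largest when the label $+1$ goes to the largest fields. Uniformly in $y$, this maximum is
$$\tfrac k2\sqrt d\,\big(\Psi(y)+o_P(1)\big),\qquad\Psi(y)=2\varphi\big(\Phi^{-1}(\tfrac{1+y}2)\big).$$
The same holds for $B\cap G_-$. Put $\beta=\lim\sqrt d/(k\rho)=\sqrt{2/\pi}/\kappa$ and $f(y)=by^2/2+\beta\Psi(y)$. Among labelings with community averages $y_+$ and $y_-$, the maximum of $(\frac12\sigma^TM_{BB}\sigma+\tilde h\cdot\sigma)/(k^2\rho)$ is, uniformly,
$$\frac{f(y_+)+f(y_-)}2-\frac{b-a}2\Big(\frac{y_++y_-}2\Big)^2+o_P(1). \tag{10}$$

The function $f$ is even and continuous. If $\beta>0$, then $f'(y)=by-\beta\Phi^{-1}(\frac{1+y}2)$ is strictly concave on $(0,1)$, with $f'(0)=0$ and $f''(0)=b-1/\kappa>0$. So $f$ has a unique maximizer $r^*>0$ on $[0,1]$. If $\beta=0$, the same holds with $r^*=1$. The limit in (10) is therefore maximized exactly at $(y_+,y_-)=\pm(r^*,-r^*)$.

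There are only $2^k=e^{o(k^2\rho)}$ labelings. Hence the Gibbs law of $(m(\sigma),r(\sigma))$ concentrates on $\{(0,\pm r^*)\}$, and conditionally on $r(\sigma)>0$ it concentrates on $(0,r^*)$.

*Step 3: determine the sign.* Let $F$ be as in Lemma 4, with weights
$$\omega(\sigma)=\mathbb 1\{r(\sigma)>0\}\,e^{t\sigma^TM_{BB}\sigma/2}.$$
Then $Q_B(r>0)/Q_B(r<0)=e^{t\Theta}$, where $\Theta=F(h)-F(-h)$. By symmetry, $-h$ has the law of $h^0-g(1)$. Apply Lemma 4 with $\tau=\xi_R$ and with $\tau=-\xi_R$. Using Step 2, bounded convergence and $\mathbb Eg_i(1)=\mathbb Eh_i$, we get
$$\mathbb E\Theta=2k\rho\sqrt n\,\big(bYr^*+o(1)\big).$$
The function $\Theta$ is 2-Lipschitz in each $h_i$, so the Efron–Stein inequality gives $\operatorname{Var}\Theta\le Ckd$. This is $o((\mathbb E\Theta)^2)$ because $k\rho\to\infty$. Thus $\Theta\operatorname{sign}Y\to\infty$ in probability, and $Q_B$ concentrates on $(0,r^*\operatorname{sign}Y)$. ∎

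### B.3 Proofs of the statements in Section 3

**Proof of Theorem 1.** Let $\xi=x^{(0)}$. The pair $\sqrt n\,(m(\xi),r(\xi))$ converges in law to independent standard normals $(X,Y)$. For $w\in\{\mathbf 1,v\}$ and $\delta>0$, a fourth moment bound gives
$$\mathbb P\Big(\max_B|w_B\cdot\xi_B|>\delta\sqrt n\Big)\le\frac nk\cdot\frac{3k^2}{\delta^4n^2}\to0.$$
The first condition in (7) holds with high probability, by Hoeffding's inequality for sampling without replacement. By Skorokhod's representation, we may assume that the sequence is almost surely regular with limit $(X,Y)$. We condition on it and use bounded convergence.

In case (i), Lemmas 6 and 3 apply, since $d^{-1/2}+k/n=o(\sqrt\rho)$. With high probability the run is absorbed at $\pm v$ if
$$\frac{b^2|Y|}{1-b\kappa}>\frac{a^2|X|}{1-a\kappa},$$
and at $\pm\mathbf 1$ if the reverse inequality holds. Equality has probability zero. Since $X/Y$ is standard Cauchy, the displayed event has probability $\Pi(\kappa)$.

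In case (ii), $Y\ne0$ almost surely, and Lemmas 7 and 3 give absorption at $\operatorname{sign}(Y)\,v$. ∎

**Proof of Corollary 1.** In (i), $m(x^{(0)})$ tends to a nonzero constant and $r(x^{(0)})\to0$ in probability, so Lemma 3 applies directly.

In (ii), $m(x^{(0)})=0$. There are $(\frac14+o_P(1))n$ pairs that meet both communities, and each contributes an independent $\pm2$ to $v\cdot x^{(0)}$. The preceding proof therefore applies with $k=1$, $X=0$ and $Y\sim N(0,1)$. ∎

**Proof of Proposition 1.** Let $\xi=x^{(0)}$. Under $Q_B$, the conditional mean of $\sigma_i$ given the other labels is
$$\tanh\Big(t(M\xi)_i+t\sum_{j\in B}M_{ij}(\sigma_j-\xi_j)\Big).$$
So for every partition, including that of MFVI, $T(\xi)_i$ lies between $\tanh(t(M\xi)_i-2tk)$ and $\tanh(t(M\xi)_i+2tk)$. By the Berry–Esseen theorem, this interval has expected length $O(k/\sqrt d)=o(\sqrt\rho)$. Hence (4) holds with $\kappa=0$ for all these partitions simultaneously. Lemma 3 finishes the proof. ∎

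**Proof of Theorem 2(i).** Work on $\mathcal E$, with $c_1$ and $\delta_0=c_1/6$ from Lemma 2. Maximize $\mathcal L$ over the compact set of $Q$ with $\|x-\mathbf 1\|_1\le\delta_0n$. Put $e=\|x-\mathbf 1\|_1/2$. Use (6) inside blocks, and independence and (1) across blocks, to obtain
$$\tfrac12\mathbb E_Q[\sigma^TM\sigma]-\tfrac12\mathbf 1^TM\mathbf 1\le-2c_1de+4\rho e^2+4\|W\|e.$$
When $e=\delta_0n/2$, this is at most $-cnd$, while the entropy is at most $n\log2$. Such a $Q$ is worse than the point mass at $\mathbf 1$.

The constraint is therefore inactive at the maximizer, which is a local maximum of $\mathcal L$. It satisfies $x=T(x)$, and Lemma 2 gives the stated bound. For a random equipartition into $L$ blocks, $k^*=n/(2L)+o(n)$ with high probability, and $1/(2L_*)=a/(a+b)$. ∎

**Proof of Theorem 2(ii).** Take any sequence of graphs and partitions satisfying $\mathcal E$ and the first condition in (7), and any sequence of local maxima $Q$. By Lemma 2 and $x=T(x)$, it suffices to show that every subsequence has a further subsequence with $\min_\pm\|x\pm v\|_1=o(n)$.

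Pass to a subsequence along which the law of $(m(\sigma),r(\sigma))$ under each $Q_B$ converges. The limit $\pi_B$ is supported on the square $\{|m|+|r|\le1\}$. Let $(m_B,r_B)$ be its mean, and put $\bar m=\sum_Bm_B$ and $\bar r=\sum_Br_B$. Uniformly in $\sigma$, with $(m,r)=(m(\sigma),r(\sigma))$,
$$\frac{H_B(\sigma;x)}{k^2\rho}=\frac{am^2+br^2}2+am(\bar m-m_B)+br(\bar r-r_B)+o(1). \tag{11}$$
The limit is strictly convex. The four vertices $(\pm1,0)$ and $(0,\pm1)$ are attained asymptotically by $\pm\mathbf 1$ and $\pm v_B$. By (3), and since $2^k=e^{o(k^2\rho)}$, the law $\pi_B$ is supported on the vertices that maximize the limit in (11).

It follows that $m_B(\bar m-m_B)\ge0$, so $|\bar m-m_B|=|\bar m|-|m_B|$. The same holds for $r$. The better of $(0,\pm1)$ thus exceeds the better of $(\pm1,0)$ by
$$D_B=D-b|r_B|+a|m_B|,\qquad D=\tfrac{b-a}2+b|\bar r|-a|\bar m|.$$

*Case 1: some $|r_B|=1$.* Then $D\ge b$ and $|\bar r|\ge1$. A block with $|r_{B'}|<1$ would have $D_{B'}>0$ and $\bar r-r_{B'}\ne0$. Its unique maximizer would be one of $(0,\pm1)$, a contradiction. So every $r_{B'}$ equals $\operatorname{sign}\bar r$, and $\min_\pm\|x\pm v\|_1=o(n)$.

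*Case 2: some $|m_B|=1$.* Then $D+a\le0$. The same argument shows that every $m_{B'}$ equals $\operatorname{sign}\bar m$. Hence $\frac{b-a}2-a(L-1)\le0$, which contradicts $L<L_*$.

*Case 3: every $\pi_B$ charges at least two vertices.* It cannot charge both $(1,0)$ and $(-1,0)$. That would force $\bar m-m_B=0$, and their value $a/2$ would be less than $b/2$. So two charged vertices differ by $(\pm1,\pm1)$ or $(0,\pm2)$.

Take two blocks $B_1,B_2$. For each, choose two charged vertices, with difference $(\alpha_j,\beta_j)$. Let $Q_j'$ and $Q_j''$ be $Q_{B_j}$ conditioned on small fixed neighborhoods of these vertices. The masses $w_j',w_j''$ of the neighborhoods are bounded away from zero.

Perturb $Q_{B_j}$ to $Q_{B_j}+u_j(Q_j'-Q_j'')$, which is feasible for small $|u_j|$. The first term of (2) is linear in each $u_j$. The Hessian of $\mathcal L$ in $(u_1,u_2)$ at zero therefore has diagonal entries $-(1/w_j'+1/w_j'')=O(1)$. Its off-diagonal entry is
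$$tk^2\rho\,\big(a\alpha_1\alpha_2+b\beta_1\beta_2+o(1)\big).$$
This diverges, because $|a\alpha_1\alpha_2+b\beta_1\beta_2|\ge b-a$. The Hessian is indefinite, so $Q$ is not a local maximum.

Only Case 1 can occur. ∎
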